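\documentclass[11pt,a4paper]{article}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{The Price of Angular Truncation: A Nyquist Barrier for Stable Rotation-Equivariant Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation-equivariant convolutional neural networks (CNNs) are made affordable by keeping few angular frequencies, and are proved stable by requiring each layer to be non-expansive. This paper shows that the two requirements conflict, and determines up to a constant factor the bandwidth at which the conflict disappears. At image resolution $R$, angular bandwidth $8R$ lets a non-expansive ReLU network separate, with a constant margin, any two images that no rigid motion brings close. At bandwidth $cR$ there is such a pair on which every non-expansive steerable CNN has margin $O(R^{-1/2})$, whatever its depth, width, radial profiles and pointwise nonlinearities. This holds for planar networks whose receptive field is comparable to the image, and for all networks on volumes. In the plane, the margin still tends to zero with an unlimited receptive field and bandwidth $R^{1-\delta}$, and also with a bounded receptive field and any $R^{1/4-\delta}$ frequencies, however high. The proofs construct signed measures on the motion group which align the two images, and which truncated layers cannot tell from probability measures.
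\end{abstract}

\section{Introduction}

A rotation-equivariant CNN carries a function on the rotation group at every position. To keep this affordable, the function is expanded in harmonics and the expansion is cut off at a low frequency \cite{worrall,weiler3d,weilercesa}. The RotDCF Net of Cheng, Qiu, Calderbank and Sapiro \cite{rotdcf} truncates its filters in space and in orientation together. These authors prove stability under assumptions that make every layer non-expansive, and they observe that three spatial and five angular bases retain the accuracy of larger expansions. They close by proposing to keep the features in coefficient form throughout, in order to save memory, and to extend the design to $SO(3)$.

This leaves open what a stable network gives up by truncation. One truncated filter is blind to high angular frequencies, but compositions of filters and nonlinearities regenerate them. One could therefore hope that a deep network of fixed bandwidth is as discriminative as an untruncated one, at every resolution.

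We show that this is false. Let $R$ be the resolution of the input, roughly the number of pixels across it. There are three results:
\begin{itemize}
\item[(1)] The bandwidth needed for a constant margin is of order $R$, the angular Nyquist rate of the whole image. Below a constant fraction of that rate, the worst-case margin is $O(R^{-1/2})$ at every depth and width (Section \ref{sec:barrier}).
\item[(2)] In the plane, (1) assumes a receptive field comparable to the image. Without this assumption, bandwidth $R^{1-o(1)}$ is still necessary. A sparse set of high frequencies does not remove the obstruction either (Section \ref{sec:around}).
\item[(3)] All the lower bounds follow from one quantity that cannot increase from layer to layer, which is why depth never enters them (Section \ref{sec:method}).
\end{itemize}

\subsection{Related Work}

{\bf Angular order and expressive power.}
Universality was proved for planar steerable networks in \cite{yarotsky} and for tensor field networks in \cite{dymmaron}, with angular orders allowed to grow. Lower bounds have concentrated on point clouds that cannot be distinguished at all. Messages that depend only on distances are incomplete \cite{pozdnyakov}, and low-order outputs vanish on symmetric inputs \cite{cen}. The closest result is that of Hordan, Derksen, Petrache and Dym \cite{hordan}. They show that the order of a complete local MACE model must grow linearly with the neighborhood size, when the depth and the correlation order are bounded. Their bound weakens as the depth grows. We know of no earlier lower bound on the bandwidth that grows with the resolution and holds for all depths and all pointwise nonlinearities.

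{\bf Non-expansive networks.}
Layerwise Lipschitz bounds underlie the stability theory of \cite{mallat,bietti,dcf,rotdcf} and the margin bounds of \cite{bartlett}. It is shown in \cite{anil} that they can limit expressive power, and that a better activation removes that limitation. The obstruction found here cannot be removed by changing the activation. Our positive result combines template matching over a group \cite{cahill} with the gradient-step layers of \cite{meunier}.

{\bf Origins of the method.}
Our signed measures are analogues of fractional graph isomorphisms \cite{tinhofer} and of the pseudo-distributions used in sum-of-squares lower bounds. Building them from a truncated Fourier expansion resembles pseudo-calibration \cite{barak}. The coordinates in which the planar motions sending $u$ to $v$ form a line are, up to a projective change, those of \cite{elekes,guthkatz}. Compactly supported positive definite functions of a norm, as in Lemma \ref{lem:pd}, are studied in \cite{zastavnyi}.

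\section{Equivariant Networks with Truncated Features}

\subsection{Steerable CNN}

Let $d\in\{2,3\}$. A \emph{fiber} is a finite-dimensional Euclidean space $V$ with a continuous orthogonal representation $\varrho$ of $SO(d)$. Its \emph{frequencies} are the labels of its irreducible components: the Fourier orders $|m|$ if $d=2$, and the degrees if $d=3$. A rigid motion $gu=Qu+t$ in $SE(d)$ acts on a feature $x\in L^2(\R^d;V)$ by
\[
(T_gx)(gu)=\varrho(Q)x(u).
\]
A \emph{steerable CNN} maps a scalar image $x=x^{(0)}$ to features $x^{(1)},\dots,x^{(L)}$ by layers of two kinds, in any order:
\begin{itemize}
\item a \emph{linear layer} is a bounded linear map $W:L^2(\R^d;V)\to L^2(\R^d;V')$ that commutes with all $T_g$;
\item a \emph{pointwise layer} is a map $x\mapsto\sigma\circ x$, where $\sigma:V\to V'$ is Lipschitz and equivariant, and $\sigma(0)=0$.
\end{itemize}
The map $\sigma$ may mix all channels and frequencies. Norm nonlinearities \cite{worrall} and band-limited versions of ReLU \cite{franzen} are examples. The last fiber is split into orthogonal invariant subspaces, and the output $\Phi[x]$ is the vector of $L^2$ norms of the corresponding components of $x^{(L)}$. Average pooling is treated in Remark \ref{rem:pool}.

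The \emph{bandwidth} of a network is the largest frequency in any of its fibers. Its \emph{reach} is at most $D$ if, for inputs supported in the unit ball, all features are supported in the ball of radius $1+D$. This is the case when the filter radii add up to at most $D$.

\subsection{Decomposed Filters as a Special Case}

A RotDCF layer convolves a feature $x(u,\alpha)$, $\alpha\in S^1$, jointly in $(u,\alpha)$ with combinations of the bases $\psi_k(u)\varphi_m(\alpha)$. It then adds a bias and applies a scalar activation. Suppose the $\psi_k$ have angular order at most $m_\psi$, and the $\varphi_m$ at most $m_\varphi$. The convolution reads only the frequencies up to $m_\varphi$ in $\alpha$, and produces only those up to $B=m_\psi+m_\varphi$. Projecting onto the frequencies up to $B$ after each hidden activation therefore changes nothing downstream.

After the response to the zero image is subtracted, a RotDCF Net is thus a steerable CNN of bandwidth $B$. Its last pointwise layer can be taken to return the $L^2(d\alpha)$ norm of each activated channel. Three spatial and five angular bases give $B=3$. As in the analysis of \cite{rotdcf}, $u$ and $\alpha$ are continuous variables.

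\section{Theoretical Analysis of the Margin}\label{sec:3}

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The proofs are in the Appendix.

\subsection{The Nyquist Barrier}\label{sec:barrier}

{\bf Assumptions on the layers.}
We assume only the following.
\begin{itemize}
\item[ ] {\bf (A1)} Every pointwise map $\sigma$ is non-expansive.
\item[ ] {\bf (A2)} Every linear layer has operator norm at most 1.
\end{itemize}
The assumptions with the same names in \cite{rotdcf} imply these, by Proposition 3.2(a) there. We require no smoothness of the filters.

{\bf Images and margin.}
The images of resolution $R$ are
\[
\mathcal X_R=\{x\in H^1(\R^d):\ \supp x\subset\{|u|\le1\},\ \|x\|=1,\ \|\nabla x\|\le R\},
\]
where all norms are $L^2$ norms. Call $x,y\in\mathcal X_R$ \emph{distant} if $\|x-T_gy\|\ge1$ for all $g\in SE(d)$, or equivalently $\langle x,T_gy\rangle\le\frac12$. Define
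\[
\mathfrak m_d(R,B,D)=\inf_{x,y\text{ distant}}\ \sup_\Phi\ |\Phi[x]-\Phi[y]|.
\]
The supremum is over all steerable CNNs that satisfy (A1), (A2) and have bandwidth at most $B$ and reach at most $D$. The value $D=\infty$ means no restriction. Depth and width are arbitrary, and the network may be designed for the given pair.

\begin{theorem}\label{thm:main}
There are $c,C>0$ such that the following hold for all $R\ge C$.

(a) If $d\in\{2,3\}$, $B\ge8R$ and $D\ge2$, then $\mathfrak m_d(R,B,D)\ge\frac1{200}$. The only nonlinearity needed is a ReLU with bias, applied to functions on $SO(d)$.

(b) If $B\le cR$ and $D\ge1$, then $\mathfrak m_2(R,B,D)\le C\sqrt{D/R}$.

(c) If $B\le cR$, then $\mathfrak m_3(R,B,\infty)\le C/\sqrt R$.
\end{theorem}

Any steerable CNN can be rescaled to satisfy (A1) and (A2), which divides its output by the product of the Lipschitz constants of its layers. To separate the pair in (b) with margin $\epsilon$, a network of bandwidth $cR$ and reach $D$ therefore needs this product to be at least $\epsilon\sqrt{R/D}/C$. In contrast, the distance to the orbit of $y$ is an invariant, non-expansive function with margin at least 1.

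The pairs in (b) and (c) are explicit. Each image consists of a bounded number of Gabor patches placed along a segment, and the two differ only in the phases of the patches. The heuristic behind them is as follows. A patch with frequency about $R$ and width about $R^{-1/2}$ behaves like a ray. A filter of bandwidth $B$ can move it along the ray, but sideways only by about $B/R$. A pointwise nonlinearity can compare two phases only where the rays meet. In (b) the rays meet out of reach, and in (c) they are skew.

\subsection{Large Receptive Fields and Sparse Frequencies}\label{sec:around}

Two non-parallel rays in the plane always meet, so a very large receptive field might replace bandwidth. One might also keep a few high frequencies, such as the powers of two, since the memory per channel depends on their number. Neither device restores a constant margin.

\begin{theorem}\label{thm:around}
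Let $d=2$ and $0<\delta\le\frac14$.

(a) If $R\ge R_0(\delta)$ and $B\le R^{1-\delta}$, then $\mathfrak m_2(R,B,\infty)\le C_\delta/\sqrt{\log R}$.

(b) Let $D\ge1$ and $R\ge R_0(\delta,D)$, and let $\mathcal S$ be any set of at most $R^{1/4-\delta}$ frequencies. There are distant $x,y\in\mathcal X_R$ such that, under (A1) and (A2), every steerable CNN with reach at most $D$ and frequencies in $\mathcal S\cup\{0\}$ satisfies
\[
|\Phi[x]-\Phi[y]|\le C_{\delta,D}\,R^{-\delta/4}.
\]
\end{theorem}

\subsection{Alignment by Signed Measures}\label{sec:method}

If a random rigid motion carried $y$ close to $x$, no invariant non-expansive map could separate them. For a truncated network, the law of that motion need only look positive at the frequencies the network uses.

Let $\mathcal P$ be the space of real functions on $SO(d)$ spanned by the constants and the matrix coefficients of the allowed frequencies. Call a finite signed measure $\nu$ on $SE(d)$ \emph{$\mathcal P$-positive on $U\subset\R^d$} if
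\begin{equation}\label{eq:pos}
\iint f(u,gu,Q)\,du\,d\nu(g)\ge0
\end{equation}
for every measurable $f(u,v,Q)\ge0$ that belongs to $\mathcal P$ as a function of $Q$, vanishes unless $u,v\in U$, and makes the integral converge absolutely. Write $T_\nu=\int T_g\,d\nu(g)$.

\begin{proposition}\label{prop:mono}
Assume (A1), (A2). Let $\nu$ have total mass 1 and satisfy one of the following.

(i) $\nu$ is $\mathcal P$-positive on $\R^d$. In this case put $\eta=0$.

(ii) The reach is at most $D$, $\nu$ is $\mathcal P$-positive on $U=\{|u|\le1+2D\}$, and $\|T_\nu\|\le1$ on every feature space. In this case let $\eta$ be the $|\nu|$-measure of the set of $g$ such that $g$ or $g^{-1}$ sends a point of $\{|u|\le1+D\}$ outside $U$.

Then for $x,y\in\mathcal X_R$ and any $L$, both $|\Phi[x]-\Phi[y]|^2$ and $\|x^{(L)}-T_\nu y^{(L)}\|^2$ are at most
\[
\int\|x-T_gy\|^2\,d\nu(g)+2\eta .
\]
\end{proposition}

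For distant images the integrand is at least 1 everywhere. The main work is to construct $\mathcal P$-positive measures for which the integral is nevertheless close to 0.

\section{Conclusion and Discussion}

Exact rotation equivariance, non-expansive layers and a small angular bandwidth are not compatible with a constant margin on all distant images. For volumes, and for planar networks of bounded reach, Theorem \ref{thm:main} gives the right order of the necessary bandwidth. Keeping a fixed number of coefficients per channel, in $SO(2)$ or in $SO(3)$, therefore has a cost that no depth or pointwise nonlinearity can offset.

These are worst-case statements, and they do not contradict the experiments in \cite{rotdcf}. Our two images differ by shifting the oscillation in each patch by less than a wavelength. Object recognition may benefit from ignoring such changes, whereas rigid template matching depends on them. The theorems show that angular truncation alone forces a stable network to ignore them.

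We have not shown that the rates $R^{-1/2}$ and $(\log R)^{-1/2}$, or the exponent $\frac14$, are optimal. Networks that are equivariant only to finitely many rotations, and nonlinear layers that are not pointwise, such as attention, are outside the analysis.

\appendix
\section{Proofs in Section \ref{sec:3}}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
For two features with the same fiber, put
\[
\mathcal E(x,y)=\int\|x-T_gy\|^2d\nu+\eta(\|x\|^2+\|y\|^2)
=(1+\eta)(\|x\|^2+\|y\|^2)-2\langle x,T_\nu y\rangle .
\]
In case (i), applying \eqref{eq:pos} to $|x(v)-\varrho(Q)y(u)|^2$ gives $\mathcal E\ge0$, and hence $\|T_\nu\|\le1$. So in both cases, and for features of any support,
\begin{equation}\label{eq:Elow}
\mathcal E(x,y)\ge(\|x\|-\|y\|)^2,\qquad \mathcal E(x,y)\ge\|x-T_\nu y\|^2 .
\end{equation}
Since $\mathcal E$ is additive over orthogonal invariant subspaces of the fiber, it remains to show that no layer increases it.

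For a linear layer $W$, the operator $W'=(I-W^*W)^{1/2}$ acts on the input space of $W$ and commutes with all $T_g$. Hence
\[
\mathcal E(x,y)=\mathcal E(Wx,Wy)+\mathcal E(W'x,W'y)\ge\mathcal E(Wx,Wy)
\]
by \eqref{eq:Elow}.

For a pointwise layer, let $e_x=|x|^2-|\sigma\circ x|^2\ge0$, define $e_y$ likewise, and put
\[
f(u,v,Q)=|x(v)-\varrho(Q)y(u)|^2-|\sigma(x(v))-\varrho'(Q)\sigma(y(u))|^2 .
\]
As a function of $Q$ this lies in $\mathcal P$. It is nonnegative by equivariance and (A1). The layer decreases $\mathcal E$ by
\begin{equation}\label{eq:drop}
\iint f(u,gu,Q)\,du\,d\nu+\eta\int(e_x+e_y).
\end{equation}
In case (i) this is nonnegative by \eqref{eq:pos}. In case (ii), \eqref{eq:pos} applies to the part where $u,v\in U$. Elsewhere $x(v)$ or $y(u)$ vanishes, so $f\le e_y(u)1_{v\notin U}+e_x(v)1_{u\notin U}$. The integral of this bound against $du\,d|\nu|$ is at most $\eta\int(e_x+e_y)$. So \eqref{eq:drop} is again nonnegative.
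\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\mathbb B$ be the ball of radius 2. Let $V\subset L^2(\mathbb B)$ be spanned by the Dirichlet eigenfunctions with eigenvalue at most $(4R)^2$, and let $\Pi$ be the orthogonal projection onto $V$. An eigenfunction of angular frequency $m$ has eigenvalue at least $m^2/4$, so the frequencies of $V$ are at most $8R$. Put $X(u)=\Pi[x(u+\cdot)|_{\mathbb B}]$, and define $Y(u)$ likewise. The first layer is $x\mapsto|\mathbb B|^{-1/2}X$. It is equivariant, with norm at most 1 and reach 2. All later layers act on each fiber separately, and we describe them without the factor $|\mathbb B|^{-1/2}$.

For $|u|\le1$ we have $x(u+\cdot)\in H_0^1(\mathbb B)$, so $\|x(u+\cdot)-X(u)\|\le\frac14$. As $x$ and $y$ are distant,
\[
\tfrac{15}{16}\le|X(u)|^2\le1,\qquad \langle\varrho(Q)X(u),Y(u')\rangle\le\tfrac12+\tfrac14\quad\text{for all }Q,u'.
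\]
Choose a $\frac1{16}$-net $X_1,\dots,X_J$ in $\{X(u):|u|\le1\}$. Define $A:V\to L^2(SO(d))^J$, with normalized Haar measure, by $(AZ)_i(Q)=J^{-1/2}\langle\varrho(Q)X_i,Z\rangle$. This map is equivariant and $\|A\|\le1$. With $\beta=\frac34J^{-1/2}$ and $A'=(I-A^*A)^{1/2}$, let
\[
\mathcal G(Z)=Z-A^*(AZ-\beta)_+=A'A'Z+A^*\min(AZ,\beta).
\]
This is a composition of three admissible layers. The first is the isometry $(A',A)$. The second applies $\min(\cdot,\beta)=\beta-\mathrm{ReLU}(\beta-\cdot)$ to the second component and projects onto the frequencies up to $8R$. The third is the adjoint of the first, and it is unaffected by that projection.

The map $\mathcal G$ is a unit gradient step for the convex function $\frac12\|(AZ-\beta)_+\|^2$, whose gradient is 1-Lipschitz. Hence $\mathcal G^n(Z)$ converges to a point $Z_\infty$ of the zero set $\mathcal C$ of that function. The set $\mathcal C$ is fixed pointwise by $\mathcal G$, and it contains every $Y(u')$ and the ball of radius $\frac34$. Thus $|Z_\infty-P|\le|Z-P|$ whenever $|P|\le\frac34$, which gives
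\[
|Z|^2-|Z_\infty|^2\ge\tfrac32|Z-Z_\infty| .
\]
If $Z=X(u)$ with $|u|\le1$, some $i$ has $\langle X_i,Z\rangle\ge\frac78$, while $\langle X_i,Z_\infty\rangle\le\frac34$. The right side is then at least $\frac3{16}$.

The unit ball is a fraction $2^{-d}$ of $\mathbb B$, and $\frac3{16}2^{-d}>\frac1{50}$. By monotone convergence, some finite number $n$ of steps lowers the squared norm of the feature of $x$ by at least $\frac1{50}$, and hence its norm by at least $\frac1{100}$. The feature of $y$ does not change. So either the network with no steps or the network with $n$ steps has margin at least $\frac1{200}$.
\end{proof}

The lower bounds share one construction, which we now describe. It has parameters $D\ge1$ and $2\le\lambda\le R$, and an integer $0\le B\le\lambda$. When the reach of the network is unrestricted we use $D=1$.

{\bf Coordinates.}
Let $w\in\R^d$ and $s\in\R^3$. For $d=2$, regard the plane as $\{u_3=0\}$ and take $s$ along $e_3$, so that $s$ and all cross products of planar vectors are scalars. The Cayley coordinates $g=g_{w,s}$ are defined by
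\[
gu=v\iff v-u=\tau(z):=w+2s\times z,\qquad z=\tfrac12(u+v).
\]
With $Su=s\times u$, one has $g^{-1}=g_{-w,-s}$ and
\begin{equation}\label{eq:cayley}
Q=I+\frac{2(S+S^2)}{1+|s|^2},\qquad gu-u=(I-S)^{-1}(w+2Su),\qquad\det(I-S)=1+|s|^2 .
\end{equation}

{\bf The measure.}
In each dimension fix a Schwartz probability density $\Psi$ that is positive on the closed unit ball and has spectrum (Fourier support) in that ball. Define probability densities
\[
F_1(w)\propto\Psi(\lambda w/D),\qquad F_2(s)\propto\big[(1+|s|^2)\sinc^2(2|s|)\big]^B\,\Psi(\lambda s),
\]
where $\sinc t=\sin t/t$. The bracket is at most 1: use $|\sin|\le1$ if $|s|^2\ge\frac13$, and $\sinc t\le e^{-t^2/6}$ on $[0,\pi]$ otherwise. It is also at least $1-\frac43|s|^2$, so its $B$-th power is at least $\frac13$ for $|s|\le1/\lambda$. Therefore
\begin{equation}\label{eq:moments}
\int|w|^2F_1\le CD^2/\lambda^2,\qquad\int|s|^2F_2\le C/\lambda^2 .
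\end{equation}
The function $\sinc(2|s|)$ is the Fourier transform of the uniform measure on $[-2,2]$ if $d=2$, and on the sphere of radius 2 if $d=3$. So the spectra of $F_1$ and $F_2$ lie in the balls of radii $\lambda/D$ and $5\lambda$.

Given centers $a_j\in\R^d$, wave vectors $\xi_j\in\R^d$ and phases $b_j$, for $1\le j\le M$, put $\phi_j=\xi_j\cdot\tau(a_j)$. For $k\in\Z^M$ write
\[
\xi(k)=\sum_jk_j\xi_j,\qquad\mu(k)=\sum_jk_j\,a_j\times\xi_j,\qquad\omega_z(k)=\mu(k)-z\times\xi(k).
\]
Then $k\cdot\phi=\xi(k)\cdot w+2\mu(k)\cdot s$. The standard basis of $\Z^M$ is denoted by $\one_j$. For an even, finitely supported $\gamma:\Z^M\to[0,1]$ with $\gamma(0)=1$, define
\begin{equation}\label{eq:nu}
d\nu=H\,F_1(w)F_2(s)\,dw\,ds,\qquad H=\sum_k\gamma(k)e^{ik\cdot(\phi-b)} .
\end{equation}
After the change of variable $w\mapsto v=gu$, the left side of \eqref{eq:pos} becomes $\iint\kappa_{u,v}(f(u,v,\cdot))\,du\,dv$, where
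\begin{equation}\label{eq:kappa}
\kappa_{u,v}(p)=\int p(Q)\,(1+|s|^2)F_2(s)\,(HF_1)\big|_{w=v-u-2s\times z}\,ds .
\end{equation}
So $\nu$ is $\mathcal P$-positive on $U$ if $\kappa_{u,v}(p)\ge0$ for all $u,v\in U$ and all nonnegative $p\in\mathcal P$.

\begin{lemma}\label{lem:res}
Let $\mathcal P$ correspond to the frequencies up to $B$, and let $z=\frac12(u+v)$. Call $k$ \emph{resonant at $z$} if $|\omega_z(k)|\le3\lambda(1+|z|/D)$. Suppose the resonant elements of $\supp\gamma$ lie in a subgroup $\Gamma\subset\Z^M$ on which $\gamma$ is positive definite. Then $\kappa_{u,v}(p)\ge0$ for every nonnegative $p\in\mathcal P$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:res}]
The function $p$ is a polynomial of degree at most $B$ in the entries of $Q$. By \eqref{eq:cayley}, $(1+|s|^2)^Bp(Q)$ is a polynomial in $s$. Hence $p(Q)(1+|s|^2)F_2(s)$ is a Schwartz function with spectrum in the ball of radius $5\lambda$. The function $s\mapsto F_1(v-u-2s\times z)$ has spectrum in the ball of radius $2\lambda|z|/D$. In \eqref{eq:kappa},
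\[
k\cdot\phi=\xi(k)\cdot(v-u)+2\omega_z(k)\cdot s .
\]
A non-resonant $k$ therefore contributes exactly zero, and we may replace $H$ by its partial sum over $k\in\Gamma$. That sum is nonnegative, because it is the Fourier series of a positive definite function on $\Gamma$.
\end{proof}

{\bf The images.}
Fix a smooth radial function $\chi$ supported in the unit ball, with $\|\chi\|=1$. Put $h=\sqrt{D/R}$ and $\chi_h=h^{-d/2}\chi(\cdot/h)$. We will always arrange that
\begin{equation}\label{eq:standing}
h\le\tfrac14,\qquad|a_j|\le\tfrac34,\qquad|a_i-a_j|\ge5h\ \ (i\ne j),\qquad R/4\le|\xi_j|\le R/2 .
\end{equation}
Define
\[
x_b(u)=\sqrt{2/M}\sum_j\chi_h(u-a_j)\cos\big(\xi_j\cdot(u-a_j)+b_j\big),\qquad x=\frac{x_0}{\|x_0\|},\qquad y=\frac{x_b}{\|x_b\|}.
\]

\begin{lemma}\label{lem:corr}
For all phases $b,b'$ and all $g=g_{w,s}$,
\[
\Big|\langle x_{b'},T_gx_b\rangle-\frac1M\sum_j\cos(\phi_j+b_j'-b_j)\Big|\le C\err,\qquad
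\err:=\frac RD|w|^2+RD|s|^2+\frac1{RD}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
The left side is at most 3, so we may assume $|w|+2|s|\le h$. Then $|\tau|\le h$ on the unit ball, and different patches do not interact. We integrate over the midpoint $z$, for which $du=(1+|s|^2)dz$. Patch $j$ contributes
\[
\frac{1+|s|^2}M\int\Omega_j(z)\Big[\cos\big(\xi_j\cdot\tau(z)+b_j'-b_j\big)+\cos\big(2\xi_j\cdot(z-a_j)+b_j'+b_j\big)\Big]dz,
\]
where $\Omega_j=\chi_h(z-a_j+\tau/2)\,\chi_h(z-a_j-\tau/2)$ is supported in $|z-a_j|\le h$. Two integrations by parts bound the integral of the second term by $C(Rh)^{-2}$.

The product $\Omega_j$ is even in $\tau$, so $\Omega_j=\chi_h(z-a_j)^2+O(h^{-d-2}|\tau|^2)$. Also $\xi_j\cdot\tau(z)-\phi_j$ is odd in $z-a_j$, and is $O(Rh|s|)$ on the support. The first term therefore integrates to
\[
\cos(\phi_j+b_j'-b_j)+O\big(h^{-2}(|w|^2+|s|^2)+R^2h^2|s|^2\big).
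\]
Substituting $h^2=D/R$ finishes the proof.
\end{proof}

In particular $\|x_b\|^2=1+O(1/(RD))$. Since $\|\nabla x_b\|\le R/\sqrt2+C/h$, we have $x,y\in\mathcal X_R$ for large $R$. Now suppose that
\begin{equation}\label{eq:orth}
\iint e^{ik\cdot\phi}F_1F_2\,dw\,ds=0\quad\text{for all nonzero }k\in\supp\gamma\cup\bigcup_j(\supp\gamma+\one_j).
\end{equation}
Then $\nu$ has mass 1 and $\int\cos(\phi_j-b_j)\,d\nu=\gamma(\one_j)$. Lemma \ref{lem:corr} and \eqref{eq:moments} give
\begin{equation}\label{eq:cost}
\int\|x-T_gy\|^2d\nu\le2\max_j\big(1-\gamma(\one_j)\big)+C\int\err\,d|\nu|,\qquad
\iint\err\,F_1F_2\le\frac{CRD}{\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:distant}
There is an absolute constant $M\ge2$ with the following property. If $a_j$ and $\xi_j$ are affine functions of $j$ satisfying \eqref{eq:standing}, if $b_j=j^3$, and if $R$ is large, then $x$ and $y$ are distant.
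\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:distant}]
Fix any $g\in SE(d)$. Patch $i$ of $x_0\circ g$ has center $a_i'=g^{-1}a_i$ and wave vector $\xi_i'=Q^T\xi_i$. It meets patch $j$ of $x_b$ only if $|a_i'-a_j|\le2h$. The centers are equally spaced on a line, with spacing greater than $4h$, so any two such pairs $(i,j)$ and $(i',j')$ satisfy $|i-i'|=|j-j'|$. All of them therefore obey a single relation $i=i_0+j$ or $i=i_0-j$. Let $j$ range over the interval in which both $j$ and this $i$ lie in $[1,M]$.

Let $\mathcal A(v,\zeta)=\int\chi(r+v/2)\chi(r-v/2)\cos(\zeta\cdot r)\,dr$. The product of two windows is even about the midpoint of their centers, so
\[
\langle x_0,T_gx_b\rangle=\frac1M\sum_\pm\sum_j\mathcal A\Big(\frac{a_i'-a_j}h,\ h(\xi_i'\pm\xi_j)\Big)\cos\big(q_\pm(j)\pm j^3\big).
\]
Here $q_\pm(j)=\frac12(\xi_i'\mp\xi_j)\cdot(a_j-a_i')$ is a polynomial in $j$ of degree at most 2.

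The argument of $\mathcal A$ is affine in $j$. Since $\mathcal A$ is a Schwartz function, its total variation along lines is uniformly bounded. Summation by parts bounds the inner product by
\[
\frac CM\ \sup_{I,\,q}\Big|\sum_{j\in I}e^{\sqrt{-1}\,(j^3+q(j))}\Big|,
\]
where $I$ runs over the subintervals of $[1,M]$ and $q$ over the real polynomials of degree at most 2. As $1/(2\pi)$ is irrational, Weyl's estimate \cite{weyl} shows that the supremum is $o(M)$. The estimate is uniform in $q$, because differencing twice reduces $q$ to a constant. Choose $M$ so that the bound is at most $\frac14$, and normalize.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $N\ge1$ be an integer. Let $\gamma(n\one_j)=(1-|n|/N)_+$ for all $n$ and $j$, and let $\gamma=0$ off the coordinate axes. Suppose $\dist(\xi_j,\R\xi_i)>2\lambda/D$ for all $i\ne j$. Then $\nu$ has mass 1, $\|T_\nu\|\le1$ on every feature space, the number $\eta$ of Proposition \ref{prop:mono}(ii) is at most $CM/\lambda^2$, and
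\[
\int\|x-T_gy\|^2d\nu\le\frac2N+\frac{CMRD}{\lambda^2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fejer}]
Distinct $k,k'$ on the axes satisfy $|\xi(k)-\xi(k')|>2\lambda/D$. This gives \eqref{eq:orth}. It also gives $\int P\,d\nu=\iint PF_1F_2$ for every polynomial $P(w,s)$. The function $H+M-1$ is a sum of $M$ Fej\'er kernels, so it is nonnegative and $|H|\le H+2(M-1)$. Hence
\begin{equation}\label{eq:tv}
\int P\,d|\nu|\le2M\iint PF_1F_2\quad\text{for every polynomial }P\ge0 .
\end{equation}
The last claim now follows from \eqref{eq:cost}. By \eqref{eq:cayley}, $g^{\pm1}$ moves the points of $\{|u|\le1+D\}$ by at most $|w|+4D|s|$. The bound on $\eta$ follows from Chebyshev's inequality, \eqref{eq:tv} and \eqref{eq:moments}.

For fixed $s$, the operator $\int T_gHF_1\,dw$ is a rotation followed by a Fourier multiplier. Up to a linear change of variable, its symbol is a combination of the translates of $\widehat F_1$ by the vectors $\xi(k)$, with coefficients of modulus at most 1. These translates have disjoint supports, and $|\widehat F_1|\le1$. So the operator has norm at most 1. Averaging against $F_2$ gives $\|T_\nu\|\le1$.
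\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b), (c)]
Take $M$ and $b$ from Lemma \ref{lem:distant}, and $\gamma$ from Lemma \ref{lem:fejer} with $N=\lceil R\rceil$. In (c) put $D=1$. In (b) we may assume $D\le R/(100M^2)$, since a margin never exceeds 2. Set
\[
a_j=\frac j{2M}e_2,\qquad\xi_j=\frac R4\Big(e_1+\frac j{12MD}e_d\Big),\qquad\lambda=cR,\qquad B=\lfloor\lambda\rfloor,
\]
where $c\le1/(400M)$. Then \eqref{eq:standing} holds, and $x$ and $y$ are distant. Moreover $\dist(\xi_j,\R\xi_i)\ge R/(49MD)>2\lambda/D$ for $i\ne j$. By Lemma \ref{lem:fejer}, the bound in Proposition \ref{prop:mono} is $O(D/R)$.

It remains to check $\mathcal P$-positivity. The function $\gamma$ is positive definite on each axis $\Z\one_j$, and if a nonzero multiple of $\one_j$ is resonant then so is $\one_j$. By Lemma \ref{lem:res}, it suffices to show that at most one $\one_j$ is resonant at each relevant $z$.

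In (b), the relevant points are $z\in U$, so $|z|\le3D$. The numbers
\[
\omega_z(\one_j)=\frac R4\Big[z_2-\frac j{2M}\Big(1+\frac{z_1}{6D}\Big)\Big]
\]
differ pairwise by at least $R/(16M)>24\lambda$. At most one of them has modulus at most $12\lambda$, so Proposition \ref{prop:mono}(ii) applies.

In (c), $|\omega_z(\one_j)|=|\xi_j|\dist(z,\mathcal L_j)$, where $\mathcal L_j=a_j+\R\xi_j$. These lines do not depend on $R$. They lie in different parallel planes and have different directions. So there is an absolute $c_1>0$ with
\[
\dist(z,\mathcal L_i)+\dist(z,\mathcal L_j)\ge c_1(1+|z|)\qquad(z\in\R^3,\ i\ne j).
\]
If also $c<c_1/24$, no two indices are resonant at the same point, and Proposition \ref{prop:mono}(i) applies.
\end{proof}

\begin{remark}\label{rem:pool}
Parts (b) and (c) also hold when scalar channels are pooled by averaging against a fixed window $\zeta\in C_c^\infty$, with constants depending on $\zeta$. Indeed,
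\[
\langle x^{(L)}-y^{(L)},\zeta\rangle=\langle x^{(L)}-T_\nu y^{(L)},\zeta\rangle+\langle y^{(L)},T_\nu^*\zeta-\zeta\rangle .
\]
Proposition \ref{prop:mono} bounds the first term. For the second, \eqref{eq:tv} gives $\|T_\nu^*\zeta-\zeta\|\le C_\zeta\int(|w|+|s|)\,d|\nu|=O(D/R)$.
\end{remark}

On the whole plane, two indices can be resonant at the same point. We then need $\gamma$ to be positive definite on subgroups of rank two.

\begin{lemma}\label{lem:pd}
There is a Lipschitz function $f:[0,\infty)\to[0,1]$, with $f(0)=1$ and $f=0$ on $[1,\infty)$, such that $f(\|\cdot\|)$ is positive definite for every norm on $\R^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pd}]
Let $G$ be a positive multiple of the fourfold convolution of $1_{[-1/4,1/4]}$. It is even, $C^2$, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$, and $\widehat G\ge0$. Put $f(t)=\int_t^\infty-G'(r)\,dr/r$, and choose the multiple so that $f(0)=1$. The integrand is bounded and nonnegative.

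Fix a norm and a family of parallel lines. Let $\mathrm{ch}(t)$ be the length of the chord that the unit ball cuts from the line at signed distance $t$ from the origin. By symmetry and convexity, $\mathrm{ch}$ is even and nonincreasing in $|t|$. So $\mathrm{ch}(t)=\int1_{|t|\le a}\,d\pi(a)$ almost everywhere, for a finite positive measure $\pi$ on $(0,\infty)$. The integral of $f(\|\cdot\|)$ over the line at distance $t$ equals
\[
\int_0^\infty-G'(r)\,\mathrm{ch}(t/r)\,dr=\int G(t/a)\,d\pi(a),
\]
which has a nonnegative Fourier transform in $t$. By the projection-slice theorem, $f(\|\cdot\|)$ has a nonnegative Fourier transform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:around}(a)]
Take $D=1$, $\lambda=R^{1-\delta}$, $B=\lfloor\lambda\rfloor$, $M=\lceil200\log R\rceil$ and $\ell=\lfloor c_\delta\log R\rfloor$. Put
\[
\gamma(k)=f(\|k\|_1/\ell),\qquad\mathcal N=\{k\in\Z^M:\|k\|_1\le\ell\}.
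\]
The set $\mathcal N$ contains all the vectors in \eqref{eq:orth}. If $c_\delta$ is small enough, then $|\mathcal N|\le2^\ell\binom{M+\ell}\ell\le R^{\delta/20}$.

\emph{Choice of the patches.} Draw $(\xi_j,\mu_j)/R$ independently and uniformly from $[\frac14,\frac13]\times[0,\frac1{12}]^2$. Let $a_j$ be the point with first coordinate $j/(2M)$ and $a_j\times\xi_j=\mu_j$. Its second coordinate has modulus at most $\frac13$, so \eqref{eq:standing} holds. Write $\Xi(k)=(\xi(k),\mu(k))\in\R^3$. We claim that, with positive probability,
\begin{equation}\label{eq:generic}
|\det(\Xi(k),\Xi(k'),\Xi(k''))|>R^{3-\delta/2}\quad\text{for all linearly independent }k,k',k''\in\mathcal N .
\end{equation}
For one triple, choose three coordinates on which it has an invertible minor $K_0$, so that $|\det K_0|\ge1$. Condition on the random vectors with the other indices. The matrix in \eqref{eq:generic} is then $RZK_0$, where the three columns of $Z$ are independent and have bounded densities. Now $|\det Z|$ is the product of the distances from each column to the span of the preceding ones, and each distance is at most $r$ with probability $O(r)$. So the inequality fails with probability $O(R^{-\delta/6})$. There are at most $R^{3\delta/20}$ triples, which proves the claim. Fix such a choice.

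\emph{Positivity.} We have $\omega_z(k)=\Xi(k)\cdot(z_2,-z_1,1)$. For fixed $z$, the vectors $\Xi(k)$ with $k\in\mathcal N$ resonant therefore lie within $5\lambda$ of a plane through the origin. They have length at most $\ell R$, so any three have determinant at most $15\ell^2R^{3-\delta}$ in modulus. By \eqref{eq:generic}, for large $R$ the resonant elements of $\mathcal N$ span a space of dimension at most 2. Lemmas \ref{lem:pd} and \ref{lem:res} show that $\nu$ is $\mathcal P$-positive on $\R^2$, for every choice of $b$.

\emph{The margin.} Complete a nonzero $k\in\mathcal N$ to an independent triple with two basis vectors. Then \eqref{eq:generic} gives $|\Xi(k)|\ge R^{1-\delta/2}>3\lambda$, which implies \eqref{eq:orth}. Since $|H|\le|\mathcal N|$, Proposition \ref{prop:mono}(i) and \eqref{eq:cost} give
\[
|\Phi[x]-\Phi[y]|^2\le C/\ell+CR^{\delta/20+2\delta-1}\le C_\delta/\log R .
\]

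\emph{Choice of the phases.} Draw $b$ uniformly from $\{0,\pi\}^M$. Then $y=\sum_j\pm y_j$ with independent signs, where the $y_j$ are fixed and orthogonal and $\|y_j\|^2\le2/M$. For each $g$ we have $\sum_j\langle x,T_gy_j\rangle^2\le2/M$. By Hoeffding's inequality, $\langle x,T_gy\rangle>\frac14$ with probability at most $e^{-M/64}\le R^{-3.1}$. This inner product vanishes when the translation part of $g$ has length greater than 2, and it is $CR$-Lipschitz in $g$. A union bound over a net of $CR^3$ motions gives a choice of $b$ with $\langle x,T_gy\rangle\le\frac12$ for all $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:around}(b)]
Constants may now depend on $\delta$ and $D$. Let $\mathcal S'=\mathcal S\cup(-\mathcal S)\cup\{0\}$, so that $\mathcal P$ consists of the real trigonometric polynomials with spectrum in $\mathcal S'$. Take $M$ and $b$ from Lemma \ref{lem:distant} and $\gamma$ from Lemma \ref{lem:fejer}, and use the exponent $B=0$ in $F_2$. Set
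\[
\lambda=R^{\frac12+\frac\delta2},\quad\lambda'=R^{\frac12+\frac{3\delta}4},\quad N=\lfloor R^{\delta/2}\rfloor,\quad a_j=ja\,e_2,\quad\xi_j=\tfrac R4e_1+3j\lambda e_2,
\]
with $a\in[\frac1{4M},\frac1{2M}]$ to be chosen. Both lemmas apply for large $R$. So $x$ and $y$ are distant, $\|T_\nu\|\le1$, and the bound in Proposition \ref{prop:mono}(ii) is $O(R^{-\delta/2})$. It remains to obtain positivity on $U$.

\emph{Choice of the spacing.} Call $j$ \emph{active} at $z\in U$ if $|\omega_z(n\one_j)+m|\le\lambda'$ for some $m\in\mathcal S'$ and $0<|n|<N$. We have $\omega_z(\one_j)=\frac R4(z_2-ja)+O(\lambda)$. If $i\ne j$ are both active at some $z$, then $\frac R4(i-j)a$ is within $3\lambda'$ of a number $m/n-m'/n'$, with $m,m'\in\mathcal S'$ and $0<|n|,|n'|<N$. This confines $a$ to a set of measure
\[
O(|\mathcal S'|^2N^2\lambda'/R)=O(R^{-\delta/4}).
\]
Choose $a$ outside that set. Then at most one index is active at each $z\in U$.

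\emph{Inactive indices.} The rotation angle of $g_{w,s}$ is $\theta=2\arctan s$. Let $j$ be inactive, $m\in\mathcal S'$ and $0<|n|<N$, and put $\omega=\omega_z(n\one_j)$. Up to a factor of modulus at most 1, the contribution of $k=n\one_j$ to $\kappa_{u,v}(e^{im\theta})$ is
\[
\int(1+s^2)F_2(s)F_1(v-u-2s\times z)\,e^{2i(\omega+m)\psi(s)}ds,\qquad\psi(s)=s+\frac m{\omega+m}(\arctan s-s).
\]
Since $|\omega|\le CNR$ and $|\omega+m|>\lambda'$, we have $|m/(\omega+m)|\le CR^{1/2}$. Insert a smooth cutoff to $|s|\le R^{-1/2}$. As $\lambda R^{-1/2}=R^{\delta/2}$, the error decays faster than any power of $R$.

On this interval $\psi'=1+O(R^{-1/2})$, and $\psi^{(r)}=O_r(\lambda^{r-1})$ for $r\ge2$. The $r$-th derivative of the amplitude is $O_r(\lambda^{3+r})$. Each integration by parts therefore gains a factor $\lambda/\lambda'=R^{-\delta/4}$, and the contribution is $O(R^{-10})$, uniformly in $m$.

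\emph{Restoring exact positivity.} The term $k=0$, together with the terms of the active index if there is one, gives a nonnegative part of $H$. Every Fourier coefficient of a nonnegative $p\in\mathcal P$ is bounded by its mean $\bar p$. Summing the $O(N|\mathcal S'|)$ remaining contributions gives
\[
\kappa_{u,v}(p)\ge-R^{-8}\bar p\qquad(u,v\in U).
\]
Let $\nu_1$ be the law of the motion $u\mapsto Qu+t$, where $Q$ is uniform and $t$ is independent and uniform in the disk of radius $6D$. For $u,v\in U$, its kernel in place of \eqref{eq:kappa} is $\bar p/(36\pi D^2)$. So $(1-R^{-1})\nu+R^{-1}\nu_1$ is $\mathcal P$-positive on $U$ for large $R$. This mixture has mass 1 and operator norm at most 1, and it raises the bound in Proposition \ref{prop:mono}(ii) by at most $O(1/R)$. Hence $|\Phi[x]-\Phi[y]|^2=O(R^{-\delta/2})$.
\end{proof}

\end{document}
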